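# Three Active Predictors for an Infinite Source Set: Almost Sure Polylogarithmic Square-Error Regret on Bounded Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive modular system runs one predictor for every candidate source of a time series. Petridis and Kehagias proposed to treat infinitely many sources by keeping finitely many predictors active and replacing those that perform poorly. We prove that *three* active predictors are enough. Replacements are independent samples from an arbitrary distribution on the source set, discrete or continuous, and a discarded predictor is forgotten. The time series is bounded and independent of the algorithm's random choices, but otherwise arbitrary.

With probability $1-\epsilon$, the total square error over $T$ steps exceeds the average for the best fraction $p$ of the sources by at most $C(p)\epsilon^{-1}\log^{10}(T/\epsilon)$. Allowing the best sources to change over $k$ segments costs a factor $k^2$. A version without parameters has, almost surely, regret $O(\log^{14}t)$ against the average of every set of sources of positive probability. For general bounded losses its regret is $O(\sqrt t\log^7t)$.

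The constant $C(p)$ is exponential in a power of $1/p$ with three predictors, and quasi-polynomial with five. These rates are not claimed in expectation. A known lower bound rules out one predictor, and the case of two is left open.

## 1 Introduction

We consider time series classification when there are too many candidate sources to run a predictor for each. A series $X_1,X_2,\dots$ is observed, and every source $\theta$ in a set $\Theta$ has a predictor. The task is to predict as well as the best sources do and, when one of them generates the series, to select a source that predicts like it.

For finite $\Theta$, the Predictive Modular Fuzzy System (PREMOFS) of Petridis and Kehagias [14] runs all predictors and updates a membership grade for each. Its analysis needs no probabilistic model of the data. That paper closes with the problem of infinite, and especially continuous, source sets. One of its proposals is a *finite active set*, in which a predictor of small membership grade gives way to a new one. The question is how large this set must be, and how much accuracy is lost.

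The difficulty is that the best predictor may perform poorly for a while and be discarded. If it is later generated again, nothing is known about its record. Moreover, its advantage may appear in a short burst or accumulate over most of the series, and a module occupied by a long test is unavailable for short ones.

We show that the size of the active set need depend neither on $\Theta$ nor on the length of the series. For bounded data, three modules keep the excess square error, or *regret*, polylogarithmic with probability one, against any fixed positive fraction of the sources.

The closest work concerns prediction with $n$ experts and little memory, introduced by Srinivas, Woodruff, Xu and Zhou [16] and developed in [1, 4, 12, 13]. For bounded losses fixed in advance, Peng and Rubinstein [12] obtain regret $\tilde O(\sqrt{nT})$ with a pool of $\mathrm{polylog}(nT)$ experts. Here the pool has three members, the set of experts may be a continuum, and square error has a polylogarithmic rate. Their dependence on $n$ and on the failure probability is better than ours.

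Feige, Koren and Tennenholtz [9] study the *hidden bandit*, which corresponds to one module. Its optimal expected regret is $T/\mathrm{polylog}\,T$. Constant memory is known to suffice for independent, identically distributed losses [3, 11]. Saad and Blanchard [15] obtain constant regret while consulting few experts per step, but they retain statistics for every expert.

Several ingredients come from earlier work. The decision module is the fixed-share rule [10], and comparison with a best fraction of the experts follows [6]. Searching at a random time scale comes from [9] (see also [7]); our Lemma 1 is a multiplicative version with better dependence on $p$. Counting the times at which a sampled expert would never be evicted is an argument of [12, 13, 16]. Keeping an item after a sampled occurrence is a streaming technique [2, 8]. The main new steps are a clock that measures progress at all time scales with one module, and an argument that turns an approximate search into a polylogarithmic regret bound.

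Section 2 states the problem, Section 3 gives the algorithm and Section 4 the theorems. Section 5 discusses their scope and Section 6 concludes. The proofs are in the Appendix.

## 2 Classification by Prediction with a Finite Active Set

Let $\pi$ be a probability measure on $\Theta$, describing how new predictors are generated. At time $t$, source $\theta$ has a loss $\ell_t(\theta)\in[0,1]$, measurable in $\theta$. The main example is

$$\ell_t(\theta)=|X_t-\hat X_t(\theta)|^2,\tag{1}$$

where $\hat X_t(\theta)$ is the prediction of $\theta$.

The system has $m$ modules, each holding one source. Before each step, any module may be *reloaded* with an independent sample from $\pi$. After the step, the system observes the losses $\ell_t^1,\dots,\ell_t^m$ of its modules. It does not know $\pi$ and cannot recall a discarded source.

Let $\mathcal P_p$ be the set of probability measures $\rho\le\pi/p$. Our benchmark is

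$$B_t=\min\sum_{s\le t}\int\ell_s\,d\rho_s,\tag{2}$$

where the minimum is over sequences $\rho_1,\dots,\rho_t\in\mathcal P_p$ with at most $k$ constant segments. It is attained by choosing, on each segment, the fraction $p$ of sources with least total loss.

In particular, $B_t\le\sum_{s\le t}\ell_s(\theta)$ whenever $\pi\{\theta\}\ge p$. The benchmark remains meaningful when $\pi$ has no atoms, and $k>1$ allows source switching.

The decision module uses $\mu_1^i=1/m$ and, for a parameter $0<\eta\le1$,

$$\mu_{t+1}^i=\Big(1-\frac1T\Big)\frac{\mu_t^ie^{-\eta\ell_t^i}}{\sum_j\mu_t^je^{-\eta\ell_t^j}}+\frac1{mT}.\tag{3}$$

This is sum/product inference, with the last term in the role of the threshold of [14]. Grades belong to modules and are not reset by reloading. The system's prediction $\hat X_t$ is the $\mu_t$-weighted mean of the modules' predictions. Its classification $\hat Z_t$ is the source in a module of largest grade.

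Throughout, $\log$ is the natural logarithm and $c$ denotes a sufficiently large absolute constant.

## 3 Replacement of Predictors

One module, the *anchor*, holds a source for a long period. A second, the *scout*, measures how fast other sources are gaining on the anchor. The remaining $m-2$ modules, the *hunters*, collect most of that gain.

### 3.1 A search game

The hunters use a strategy for the following game. Measurable gains $x_1,\dots,x_N:\Theta\to[0,1]$ are fixed in advance, with average $\bar x$. Before each round modules may be reloaded, and after it their gains are observed. The *payoff* is the average over rounds of the largest gain among the modules.

**Proposition 1.** *For $0<p,\xi\le1/2$ there are a length $N$ and a strategy whose expected payoff is at least $\int\bar x\,d\rho-\xi$, for all gains and all $\rho\in\mathcal P_p$. This is possible with one module and $\log N\le(p\xi)^{-c}$, and with three modules and $\log N\le\log^c(1/(p\xi))$.*

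### 3.2 Parameters

Fix $m\in\{3,5\}$, $T\ge2$, $1\le k\le T$ and $0<p,\epsilon\le1/2$. Put

$$\delta=10^{-4}p,\qquad\kappa=\delta p/12,\qquad Q=\lceil96/(p\kappa)\rceil .$$

Let $N$ be the length given by Proposition 1 for $m-2$ modules and parameters $(p/2,\ \delta/Q)$. Put

$$L=\lceil\log_2T\rceil,\quad\lambda=\Big\lceil20\log\frac T{p\epsilon}\Big\rceil,\quad r=\Big\lceil\frac{16(k+\lambda)}p\Big\rceil,\quad\Phi=(L+1)r,$$

$$K=\lceil\lambda Q^2/\delta^2\rceil,\quad U=4\lambda\lceil7NK\lambda L\Phi/\epsilon\rceil,\quad q=\lambda/U,\quad H=NKU.$$

These choices give

$$2L\le\delta U,\qquad K\ge\frac{26}{p\delta},\qquad9T^2e^{-\lambda}+7NK\lambda Lq\le\frac\epsilon{2\Phi}.\tag{4}$$

### 3.3 The algorithm

Time is divided into *phases*. Each phase has an anchor source $a$ and a margin $h$. Within a phase, time is counted from 1. The gain of $\theta$ on an interval $J$ is

$$g(J,\theta)=\sum_{t\in J}\big(\ell_t(a)-\ell_t(\theta)\big).$$

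Let $V(J,\theta)$ be the largest number of disjoint subintervals of $J$ on each of which $\theta$ gains at least $h$. Let $Y(J)$ be the largest number of disjoint subintervals of $J$ on each of which some *module* gains at least $h$ on the anchor. Write $Y(t)=Y([1,t])$.

A *dyadic interval* has the form $[i2^j+1,(i+1)2^j]\subseteq[1,2^L]$. For a dyadic interval $I$ with halves $I'$ and $I''$, put

$$w(I,\theta)=V(I,\theta)-V(I',\theta)-V(I'',\theta).\tag{5}$$

At most one of a family of disjoint intervals meets both halves, so $w\in\{0,1\}$. A module that holds $\theta$ throughout $I$ can compute $w(I,\theta)$. For single time steps, $V=0$ and we put $w=0$.

**Replacement Algorithm**

1. **Stages.** Stage $j=0,1,\dots$ consists of $r$ phases with margin $h=2^j/\delta$.

2. **Anchor.** At the start of a phase, reload all modules. Keep the anchor until $Y(t)=H/4$, which ends the phase.

3. **Scout.** Mark each dyadic interval of length at least 2 independently with probability $q$. On every maximal marked interval $I$, hold a fresh source $\theta_I$. If $w(I,\theta_I)=1$, emit a *tick* at the end of $I$. Every $2\lambda$ ticks complete a *round*, and every $N$ rounds complete an *episode*.

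4. **Hunters.** At the start of an episode, reload the hunters and choose a mode.
   - With probability $1-\kappa$, *search*. Play the strategy of Proposition 1, with gain $\min\{V(R,\theta),QU\}/(QU)$ in round $R$.
   - With probability $\kappa$, *follow*. In each round, one hunter acts as a new scout. It marks only intervals that begin in that round, each with probability $1/(24U)$. At its first tick, it keeps its source until the round ends. Its ticks do not count toward rounds.

All random choices are independent.

## 4 Convergence

### 4.1 A good path through the modules

A *path* is a sequence of module indices $i_1,\dots,i_t$. It *switches* when consecutive indices differ. Define

$$C_3(p)=\exp(p^{-c}),\qquad C_5(p)=\exp(\log^c(2/p)),$$

$$S=C_m(p)\,k^2\epsilon^{-1}\log^9(T/\epsilon),\qquad\Gamma=4S\log(mT).$$

**Theorem 1.** *Let $m\in\{3,5\}$ and suppose:*

**A1** *The losses lie in $[0,1]$ and are fixed before the algorithm makes its random choices.*

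*Then, with probability at least $1-\epsilon$, for every $t\le T$ there is a path with at most $S$ switches such that*

$$\sum_{s\le t}\ell_s^{i_s}\le B_t+S.$$

Condition **A1** requires neither Cesàro limits nor a gap between the sources. The path is identified in hindsight, but it switches so rarely that the decision module can track it.

### 4.2 Prediction

**Theorem 2.** *Assume **A1**. On the event of Theorem 1, the following hold for all $t\le T$.*

*(a) With $\eta=\min\{1,\sqrt{\Gamma/T}\}$,*

$$\sum_{s\le t}\sum_i\mu_s^i\ell_s^i\le B_t+2\sqrt{\Gamma T}.$$

*(b) Suppose also:*

**A2** *The loss is (1), and observations and predictions lie in a convex Euclidean set of diameter at most 1.*

*Then, with $\eta=1/2$,*

$$\sum_{s\le t}|X_s-\hat X_s|^2\le B_t+2\Gamma.$$

Restarting removes the need to know $T$, $p$ and $\epsilon$.

**Corollary 1.** *There is one three-module algorithm such that, for every $\pi$ and every infinite series satisfying **A1** and **A2**, almost surely*

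$$\sum_{s\le t}|X_s-\hat X_s|^2\le\int\sum_{s\le t}\ell_s\,d\rho+O(\log^{14}t)$$

*for all probability measures $\rho$ with bounded density relative to $\pi$. The implied constant is random and depends on $\rho$. Under **A1** alone, a version for the weighted loss of Theorem 2(a) has remainder $O(\sqrt t\log^7t)$.*

If $\Theta$ is countable and every source has positive probability, the corollary applies to every individual source.

### 4.3 Classification

**Theorem 3.** *Let the series be random, independent of the algorithm's random choices, and satisfy **A2**. Suppose:*

**A3** *Predictions are functions of past observations. For a fixed sequence of sources $\theta_t^*$, the conditional mean of $X_t$ given the past is $\hat X_t(\theta_t^*)$.*

*Take $\eta=1/2$ and put $B^*=\sum_{t\le T}\ell_t(\theta_t^*)$. Then, with probability at least $1-2\epsilon$,*

$$\sum_{t\le T}|\hat X_t(\hat Z_t)-\hat X_t(\theta_t^*)|^2\le2m(B_T-B^*)+4m\big(\Gamma+\log(1/\epsilon)\big).$$

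Suppose the true sequence has at most $k$ segments and its sources have probability at least $p$. Then $B_T\le B^*$. The selected source therefore differs in prediction from the true one by $\Delta$ or more on at most $4m(\Gamma+\log(1/\epsilon))/\Delta^2$ steps.

## 5 General Considerations

**A. Why approximate search suffices.** In a phase, the hunters may miss a gain of order $\delta hH$. With probability at least $p/2$, however, the anchor is good enough that a completed phase leaves the system *ahead* of the benchmark by order $hH$. Since $\delta$ is much smaller than $p$, these phases pay for the others. The surplus also pays for doubling the margin, so only polylogarithmically many phases occur when $p$ and $k$ are fixed.

**B. Why one scout suffices.** Equation (5) assigns each unit of gain to exactly one dyadic interval. The scout therefore samples fast and slow gains at the same rate. A long test can hide a short one. But the whole run needs only polylogarithmically many ticks, so a small $q$ makes it unlikely that any is hidden.

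**C. One module does not suffice.** In the hidden bandit of [9] with parameter $1/2$, the player starts on a reference arm with probability $1/3$ and otherwise on a decoy. A switch always leaves the reference arm, and leaves the decoy with probability $1/2$. The player sees only its own rewards. Feige, Koren and Tennenholtz prove that the worst-case expected regret against the reference arm is $\Omega(T/\log^{3/2}T)$, even for rewards fixed in advance.

Switching with probability $2/3$ simulates a reload from $\pi=(1/3,2/3)$. A one-module version of Theorem 1 with $\epsilon=T^{-1/2}$ would thus give expected regret $\sqrt T\,\mathrm{polylog}\,T$, a contradiction. The least number of modules for a bound of this form is two or three.

**D. Continuous source sets.** Let $\Theta$ be a metric space in which every ball has positive probability, and let the losses be equicontinuous. Apply Corollary 1 to $\pi$ conditioned on small balls. Almost surely, the average regret against every $\theta\in\Theta$ then has upper limit at most zero. We do not claim a polylogarithmic rate against a single source of probability zero.

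**E. Limitations.** The constants are large, and the algorithm has not been tuned for practical use. Because of the factor $1/\epsilon$, the theorems do not give the same rates in expectation. They also do not cover series that react to the algorithm's choices.

## 6 Conclusion

The finite active set proposed in [14] can have three members, whatever the source set. For bounded data independent of the algorithm's random choices, the resulting system has the following properties.

1. It needs only fresh samples of predictors and keeps no record of which ones it has discarded.
2. Its square-error regret against any fixed positive fraction of the sources is almost surely polylogarithmic.
3. Over a given horizon, it accommodates $k$ source segments at the cost of a factor $k^2$.
4. Two further modules make the dependence on the fraction quasi-polynomial.

It remains open whether two modules suffice, and whether a fixed number of modules permits polynomial dependence on $1/p$ in Theorem 1.

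## A Appendix

### A.1 Proof of Proposition 1

The one-module case is Lemma 1 with parameters $(p,\xi/2,\xi/2)$. The three-module case is Lemma 3. Notation introduced in these proofs is local.

**Lemma 1.** *For $0<p,\gamma,\xi\le1/2$ there are a length $N$, with $\log N\le(\gamma^{-1}\log(1/(p\xi)))^c$, and a one-module strategy with expected payoff at least $(1-\gamma)\int\bar x\,d\rho-\xi$ for every $\rho\in\mathcal P_p$.*

**Proof.** Put $\beta=\gamma/5$ and $s_j=(1-\beta)^j$. Let $n$ be least with $s_{n-1}\le\xi/4$. Set

$$F=\Big\lceil\frac{8\log(1/\beta)}{p\xi}\Big\rceil,\quad d=F\Big\lceil\frac n\beta\Big\rceil,\quad\alpha=\frac{\beta F}{2d},\quad l_0=\Big\lceil\frac{\log(2/\xi)}{2\alpha^2\beta}\Big\rceil,\quad N=d^{l_0}.$$

Since $n=O(\beta^{-1}\log(1/\xi))$ and $1/\alpha=O(n/\beta^2)$, this $N$ has the stated size.

*Strategy.* Choose $l$ uniformly from $\{1,\dots,l_0\}$. Divide the rounds into blocks of length $d^l$, and each block into $d$ equal cells. In each block, run successive trials. A trial begins at a cell with a fresh source. It fails at the end of the first cell at which its average gain so far is below its target.

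The first $F$ trials have target $s_1$, the next $F$ have target $s_2$, and so on through $s_n$. After that the target is 0.

At most $nF\le\beta d$ trials fail, and each met its target before its last cell. So if the last trial has target $s$, the block's payoff is at least $(1-\beta)s$.

*Regular sources.* Fix a block. Let $z_b(\theta)$ be the average gain in cell $b$, and $z(\theta)$ the average in the block. Call $\theta$ *regular* if

$$\sum_b(z-z_b)^+\le\alpha dz=\beta Fz/2.\tag{6}$$

Call a cell *bad* for $\theta$ if some interval of cells beginning there has average below $(1-\beta)z$. Choose such an interval at the first bad cell, then at the first bad cell beyond it, and so on. These disjoint intervals cover the bad cells. Each contributes more than $\beta z$ times its length to the sum in (6). Hence a regular source has at most $F/2$ bad cells.

Let $A_j$ be the set of regular sources with $z\ge s_{j-1}$. Suppose some $j\in\{1,\dots,n\}$ has $\pi(A_j)\ge p\xi/4$, and take the least such $j$. Let $f_b$ be the probability that a trial with target $s_j$, begun at cell $b$, never fails. Over any $F$ distinct cells,

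$$\sum_bf_b\ge\pi(A_j)F/2\ge\log(1/\beta).$$

Since $(1-f_b)e^{f_b}\le1$, the product of $e^{f_b}\mathbf 1\{\text{failure}\}$ over successive trials with this target is a nonnegative supermartingale. The probability that $F$ such trials begin and fail is therefore at most $\beta$. The expected payoff of the block is thus at least $(1-\beta)^2s_j$.

Put $A_0=\emptyset$. Regular sources outside $A_{j-1}$ have $z\le s_j/(1-\beta)^2$, and $\rho(A_{j-1})\le\xi/4$. So the expected payoff of the block is at least

$$(1-\beta)^4\int_{\rm regular}z\,d\rho-\xi/2.\tag{7}$$

If no such $j$ exists, the integral is at most $s_{n-1}+\rho(A_n)\le\xi/2$, and the bound (7) holds trivially.

*Irregular sources.* Fix $\theta$ and let $\varphi(u)=u\log u$. In an irregular block, the probability vector $(z_b/(dz))_b$ is at total variation distance more than $\alpha$ from the uniform vector. Pinsker's inequality gives

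$$\frac1d\sum_b\varphi(z_b)-\varphi(z)\ge2\alpha^2z.$$

The left side is nonnegative in every block. Averaged over blocks and summed over $l$, it telescopes to at most $\bar x\log(1/\bar x)$. Hence the average of $z\mathbf 1\{\text{irregular}\}$ over $l$ and the blocks is at most

$$\min\Big\{\bar x,\ \frac{\bar x\log(1/\bar x)}{2\alpha^2l_0}\Big\}\le\beta\bar x+\xi/2.$$

Averaging (7) now gives at least $(1-\beta)^5\int\bar x\,d\rho-\xi$, as required. •

**Lemma 2.** *Let costs $c_1,\dots,c_N:\Theta\to[0,1]$ be fixed, and put $\nu=1+\lfloor\log_2N\rfloor$. There is a one-module strategy whose expected total cost is at most*

$$12\nu^2\int\sum_ic_i\,d\rho+4\nu/p\qquad\text{for every }\rho\in\mathcal P_p.$$

**Proof.** Run successive trials, each with a fresh source. For a trial starting at round $b$, let $n_j(b)$ count the starts at or before $b$ in the dyadic interval of length $2^j$ containing $b$. End the trial after its $u$-th round, where $2^j\le u<2^{j+1}$, if its cost so far exceeds $n_j(b)$.

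The number $n_j(b)$ is positive and nondecreasing in $j$. So a trial of length in $[2^j,2^{j+1})$ costs at most $n_j(b)+1\le2n_j(b)$. At most one such trial starts in each dyadic interval of length $2^j$. The total cost is therefore at most $2\nu$ times the number of starts.

Call a start *unsafe* for $\theta$ if the rule would end a trial of $\theta$ begun there. This is determined before the source is drawn. For some $j$, the cost of $\theta$ on the corresponding dyadic interval and its two successors then exceeds $n_j(b)$.

The starts in one dyadic interval have distinct positive values of $n_j(b)$. Summing over intervals and over $j$, at most $3\nu\sum_ic_i(\theta)$ starts are unsafe for $\theta$.

Consequently, at most $6\nu\int\sum_ic_i\,d\rho$ starts are unsafe for a set of $\rho$-measure above $1/2$. At any other start, the trial is the last one with conditional probability at least $p/2$. The expected number of those starts is at most $2/p$. Multiplying the total by $2\nu$ proves the lemma. •

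**Lemma 3.** *The three-module assertion of Proposition 1 holds.*

**Proof.** Put $\zeta=\xi/7$. Let $N_3$ be the least length for which $4\nu/(pN_3)\le\zeta$ in Lemma 2. Put $C=12\nu^2$ and $\gamma=1/(2C+1)$. Let $N_2$ be the length in Lemma 1 for $(p,1/2,\zeta)$, and put $p'=p\zeta/(2CN_2)$. Let $N_1$ be the length in Lemma 1 for $(p',\gamma,\zeta)$.

Then $N=N_1N_2N_3$ has the stated size. Form blocks of $N_1$ rounds and groups of $N_2$ blocks. Write $z_b(\theta)$ for the average gain in block $b$.

- Module 1 holds one source $a_j$ throughout group $j$.
- Module 2 plays Lemma 1 over the blocks of that group, with gains $(z_b(\theta)-z_b(a_j))^+$. Call its payoff $c_j(a_j)$. Module 1 plays Lemma 2 over the groups, with these costs.
- Module 3 plays Lemma 1 within each block, with gains $(x_i(\theta)-x_i(a_j))^+$.

Draw in advance the randomness of Module 2 for each group, including a list of $N_2$ sources. This defines $c_j(\theta)$ for every $\theta$, so Lemma 2 applies conditionally. Also, $a_j$ is independent of the randomness of Module 2 in group $j$.

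Choose $v_b\in[0,1]$ with $\pi(z_b\ge v_b)\ge p'$ and $\pi(z_b>v_b)\le p'$. Let $v$ be the average of the $v_b$. Let $x^*=\int\bar x\,d\rho$, and let $x^a$ be the expected average gain of Module 1.

In block $b$, Module 2 holds a source with $z_b>v_b$ with probability at most $N_2p'$. Moreover,

$$\int(v_b-z_b)^+d\rho\le v_b-\int z_b\,d\rho+p'/p.$$

So the average of $\mathbf E\int c_j\,d\rho$ is at most $v-x^*+\zeta/C$. By Lemma 1, the average of $\mathbf Ec_j(a_j)$ is at least $(x^*-x^a)/2-\zeta$. Lemma 2 gives

$$(x^*-x^a)/2-\zeta\le C(v-x^*)+2\zeta,$$

and hence $v-x^a\le(2C+1)(v-x^*)+6\zeta$.

Finally, apply Lemma 1 to Module 3, comparing with $\pi$ conditioned on $\{z_b\ge v_b\}$. Modules 1 and 3 together have expected payoff at least

$$x^a+(1-\gamma)(v-x^a)-\zeta=v-\gamma(v-x^a)-\zeta\ge x^*-7\zeta.\quad\bullet$$

### A.2 One phase

For the analysis, let the scout and hunters of a phase continue until local time $2^L$, even if the phase ends earlier. Losses beyond the horizon are zero. The last round and episode may be incomplete.

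For an episode $e$, let $g_e(\theta)\ge0$ be the largest gain of $\theta$ on a subinterval of $e$, possibly empty.

**Lemma 4.** *Condition on the past and on the anchor. With probability at least $1-\epsilon/(2\Phi)$, there are numbers $b_e\in[0,\delta hH]$, one for each episode begun during the phase, such that*

$$\int g_e\,d\rho\le b_e\quad\text{for all }\rho\in\mathcal P_{p/2},\tag{8}$$

$$\sum_{e\text{ begun by }t}b_e\le hY(t)+12\delta hH\quad\text{for all }t\text{ in the phase}.\tag{9}$$

**Proof.** *Step 1: counting gains.* Put $W(J,\theta)=\sum_{I\subseteq J}w(I,\theta)$, summing over dyadic intervals. By telescoping, $W(J,\theta)$ is the sum of $V(I,\theta)$ over the maximal dyadic intervals in $J$. There are at most $2L$ of these, so

$$W\le V\le W+2L-1.$$

Cut any interval successively whenever the gain since the last cut reaches $h$. Every piece has gain less than $h+1$. It follows that

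$$g(J',\theta)\le(h+1)\big(W(J,\theta)+2L\big)\quad\text{for every interval }J'\subseteq J.\tag{10}$$

*Step 2: the scout.* Let $\Lambda(J)$ be the sum of $\int w(I,\theta)\,d\pi$ over dyadic intervals $I$ that end in $J$. Each time belongs to $L$ dyadic intervals of length at least 2. Hence $\Lambda(\{t\})\le L$ and

$$\Lambda(J)-L\le\int W(J,\theta)\,d\pi\le\Lambda(J).$$

Assign an independent source $\theta_I$ to every dyadic interval, whether it is used or not. Call $I$ *successful* if it is marked and $w(I,\theta_I)=1$.

The number $n(J)$ of successful intervals ending in $J$ is a sum of independent indicators with mean $q\Lambda(J)$. Apply Markov's inequality to $e^{n(J)}$ and $e^{-n(J)}$. Outside an event of probability $8T^2e^{-\lambda}$, every interval $J$ satisfies

$$q\Lambda(J)/2-\lambda<n(J)<2q\Lambda(J)+\lambda.\tag{11}$$

Let $t_1\le2^L$ be the last time with $\Lambda([1,t_1])\le7H$. Consider the event that some successful interval ending by $t_1$ lies in a larger marked interval. Its probability is at most

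$$7Hq\cdot qL=7NK\lambda Lq.$$

Exclude this event too. The ticks up to $t_1$ then correspond exactly to the successful intervals, and they occur at distinct times.

If $t_1<2^L$, then $\Lambda([1,t_1])>7H-L\ge6H$, so (11) gives at least $2\lambda NK$ ticks by time $t_1$. In either case, those of the first $K$ episodes that exist lie in $[1,t_1]$.

Each of their rounds $R$ has $n(R)\le2\lambda$, with equality if it is complete. By (11),

$$\int W(R,\theta)\,d\pi\le6U,\qquad\int W(R,\theta)\,d\pi\ge U/2-L\ \text{ if }R\text{ is complete}.\tag{12}$$

From now on, fix a realization of the scout satisfying (12), and consider only these episodes. Their rounds are then deterministic, and the hunters act independently in different episodes. Put

$$v_e=\sup_{\rho\in\mathcal P_{p/2}}\sum_{R\in e}\int W(R,\theta)\,d\rho,\qquad y_e=\sum_{R\in e}\min\{Y(R),QU\}.$$

By (12), $v_e\le12NU/p$.

*Step 3: the hunters.* Fix a complete episode and $\rho\in\mathcal P_{p/2}$. Holding $\theta$ throughout $R$ ensures $Y(R)\ge V(R,\theta)\ge W(R,\theta)$. Proposition 1 therefore gives

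$$\mathbf E[y_e\mid\text{search}]\ge\sum_{R\in e}\int\min\{W(R,\theta),QU\}\,d\rho-\delta NU.\tag{13}$$

Now consider a round $R$ in follow mode. Call a dyadic interval $I\subseteq R$ *early* for $\theta$ if $w(I,\theta)=1$ and the part of $R$ after $I$ has $W\ge QU$.

Order the intervals $I\subseteq R$ with $w(I,\theta)=1$ by their right endpoints. At most $L$ of them contain any given endpoint. So at least $(W(R,\theta)-QU-L)^+$ of them are early.

Suppose the hunter marks $I$ and assigns it a source for which $I$ is early. By (12), the conditional probability that no larger interval containing $I$ is marked, and no other interval within $R$ is successful for the hunter, is at least

$$1-\frac L{24U}-\frac{6U}{24U}\ge\frac12.$$

In that event the hunter keeps the source, and $Y(R)\ge QU$. These events are disjoint for different $I$. Hence

$$\begin{aligned}\mathbf E[y_e\mid\text{follow}]&\ge\frac Q{48}\sum_{R\in e}\int(W(R,\theta)-QU-L)^+d\pi\\&\ge\frac1\kappa\sum_{R\in e}\int(W(R,\theta)-QU-L)^+d\rho.\end{aligned}\tag{14}$$

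Combine (13) and (14) with weights $1-\kappa$ and $\kappa$. Use $\kappa v_e\le\delta NU$ and

$$\min\{W,QU\}+(W-QU-L)^+\ge W-L.$$

Taking the supremum over $\rho$ gives $\mathbf Ey_e\ge v_e-3\delta NU$.

*Step 4: concentration.* The $y_e$ are independent and lie in $[0,NQU]$. By Hoeffding's inequality, a given initial sum falls more than $\delta H$ below its mean with probability at most $e^{-2\delta^2K/Q^2}\le e^{-\lambda}$. There are at most $2T$ such sums.

The function $Y$ is superadditive on disjoint intervals. So, outside an event of probability $2Te^{-\lambda}$,

$$Y(t)\ge\sum_{e\le K,\ e\text{ complete by }t}v_e-4\delta H\quad\text{for all }t.\tag{15}$$

Taking $\rho=\pi$ and using (12), a complete episode has $v_e\ge(1/2-\delta)NU$. After $K$ complete episodes, (15) gives $Y\ge(1/2-5\delta)H>H/4$. Since $Y$ increases by at most one per step, the phase lies within the first $K$ episodes.

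Set $b_e=(h+1)(v_e+2NL)$. Then (8) follows from (10). By (4), $b_e\le26hNU/p\le\delta hH$.

At time $t$, at most one begun episode is incomplete. So (15) bounds the left side of (9) by

$$(h+1)\big(Y(t)+5\delta H\big)+\delta hH.$$

As $Y(t)\le H\le\delta hH$, this proves (9). The total excluded probability is bounded in (4). •

### A.3 Proof of Theorem 1

A phase with $h>T$ cannot end. Thus at most $L+1$ stages and $\Phi$ phases begin. With probability at least $1-\epsilon/2$, the conclusion of Lemma 4 holds in all of them.

Fix a sequence $\rho_s\in\mathcal P_p$ with at most $k$ segments. In the local time of a phase, define

$$A(t)=hY(t)-\sum_{s\le t}\int\big(\ell_s(a)-\ell_s(\theta)\big)\,d\rho_s(\theta).$$

Consider the path that uses the anchor, except on the $Y(t)$ intervals where another module gains at least $h$. Its loss in the phase is at most the comparison loss minus $A(t)$.

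*Every phase.* Suppose $\rho_s$ changes $j$ times in the phase. Split the episodes at these changes and apply (8) to each piece. With (9), this gives

$$A(t)\ge-(12+j)\delta hH.\tag{16}$$

*Phases without a change.* Let $\rho$ be the comparison measure at the start of the phase. Define

$$d_t(\theta)=\sum_{s\le t}\Big(\int\ell_s\,d\rho-\ell_s(\theta)\Big),\qquad D(t)=-\int\min_{0\le s\le t}d_s(\theta)\,d\rho.$$

The function $D$ is nonnegative and nondecreasing, and it does not depend on the anchor. We claim that, if $\rho_s=\rho$ throughout the phase, then

$$A(t)\ge D(t)-13\delta hH.\tag{17}$$

Let $\sigma(\theta)$ be the first minimizer of $d_s(\theta)$ on $0\le s\le t$. Write $\bar g(J)=\int g(J,\theta)\,d\rho$. Since $\int d_t\,d\rho=0$,

$$\bar g([1,t])+D(t)=\int\Big(\bar g([1,\sigma(\theta)])+g\big((\sigma(\theta),t],\theta\big)\Big)d\rho.\tag{18}$$

Let $e(\theta)$ be the episode containing time $\max\{\sigma(\theta),1\}$. With sums restricted to episodes begun by $t$, the integrand is at most

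$$\sum_{e<e(\theta)}\int g_e\,d\rho+\delta hH+\sum_{e\ge e(\theta)}g_e(\theta).$$

So (18) is at most $\sum_e\int g_e\,d\rho^{(e)}+\delta hH$, where

$$d\rho^{(e)}(\theta)=\big(\rho\{\theta':e(\theta')>e\}+\mathbf 1\{e(\theta)\le e\}\big)\,d\rho(\theta).$$

This is a probability measure bounded by $2\rho$, so it belongs to $\mathcal P_{p/2}$. Now (8) and (9) give (17).

*Good anchors.* Let $t^*\ge0$ be the last time within the horizon with $D(t^*)\le hH/16$. Call $a$ *good* if $\min_{s\le t^*}d_s(a)\ge-hH/8$. By Markov's inequality, good sources have $\rho$-measure at least $1/2$. Given the past, the anchor is therefore good with probability at least $p/2$.

Suppose a phase has a good anchor, has no change, and is completed at time $\tau$. If $\tau\le t^*$, then

$$A(\tau)=hH/4+d_\tau(a)\ge hH/8.$$

If $\tau>t^*$, then (17) gives $A(\tau)\ge hH/16-13\delta hH$. In both cases,

$$A(\tau)\ge hH/32.\tag{19}$$

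*Summing the phases.* Count a phase that never begins as having a good anchor. By Chernoff's bound, a stage has fewer than $pr/4$ good anchors with probability at most $e^{-pr/16}\le e^{-\lambda}$.

For each $t\le T$, fix a sequence attaining $B_t$, and extend its last segment to time $T$. By **A1**, these $T$ sequences are deterministic. Outside an event of probability $T(L+1)e^{-\lambda}\le\epsilon/2$, every stage has at least $pr/4$ good anchors for each sequence.

Since $k\le pr/16$, at least $pr/8$ phases of a complete stage satisfy (19). Applying (16) to the others, the sum of $A$ over that stage is at least

$$(p/256-13\delta)\,rhH\ge26\delta rhH.$$

By (16), the stage in progress contributes at least $-13\delta rhH$, with its own value of $h$. If there is a preceding stage, its margin is $h/2$, and its surplus covers this amount. Otherwise $h=1/\delta$, and the deficit is at most $13rH$.

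The concatenated path thus has loss at most $B_t+13rH$. It leaves the anchor on at most $\Phi H/4$ intervals, so it has at most $\Phi H/2$ switches. Finally, the parameter definitions give

$$13\Phi H\le N^2p^{-c}k^2\epsilon^{-1}\log^9(T/\epsilon).$$

By Proposition 1, this is at most $S$ after enlarging the constant in $C_m(p)$. •

### A.4 Proofs of the consequences

**Proof of Theorem 2.** We use the standard argument of [5, 10]. Consider the Markov chain on modules that starts uniformly and, at each step, is resampled uniformly with probability $1/T$. By (3), the product $\prod_{s\le t}\sum_i\mu_s^ie^{-\eta\ell_s^i}$ is the expectation of $\exp(-\eta\sum_{s\le t}\ell_s^{i_s})$ under this chain.

The path of Theorem 1 has probability at least $e^{-1}(mT)^{-S-1}$. Hence

$$-\sum_{s\le t}\log\sum_i\mu_s^ie^{-\eta\ell_s^i}\le\eta B_t+\Gamma.\tag{20}$$

For (a), Hoeffding's lemma bounds the weighted loss by $B_t+\Gamma/\eta+\eta T/8$. This proves the claim when $\Gamma\le T$, and otherwise the claim is trivial.

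For (b), the function $y\mapsto e^{-|X_s-y|^2/2}$ is concave where $|X_s-y|\le1$. Therefore

$$|X_s-\hat X_s|^2\le-2\log\sum_i\mu_s^ie^{-\ell_s^i/2}.$$

Summing and applying (20) proves (b). •

**Proof of Corollary 1.** Restart the algorithm on successive periods of length $2^j$, $j\ge1$. In period $j$, use $k=1$ and $\epsilon_j=(j+1)^{-2}$. Let $p_j\le1/2$ decrease to zero so slowly that $C_3(p_j)=O(j)$. Then $\Gamma=O(j^{13})$ in period $j$.

By the Borel–Cantelli lemma, almost surely the event of Theorem 1 fails in only finitely many periods. These events do not depend on $\rho$. Every $\rho$ of bounded density belongs to $\mathcal P_{p_j}$ for all large $j$. Summing the bounds of Theorem 2 over the $O(\log t)$ periods gives both assertions. •

**Proof of Theorem 3.** Let $\Delta_t^i$ be the prediction of module $i$ minus $\hat X_t(\theta_t^*)$. Then

$$e^{-(\ell_t^i-\ell_t(\theta_t^*))/2}=\exp\Big(-\tfrac12|\Delta_t^i|^2+\big\langle\Delta_t^i,\,X_t-\hat X_t(\theta_t^*)\big\rangle\Big).$$

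Condition on past observations and on all the algorithm's randomness. By **A2** and **A3**, the inner product has mean zero and lies in an interval of length $|\Delta_t^i|\le1$. Hoeffding's lemma bounds the conditional mean of the displayed quantity by

$$e^{-3|\Delta_t^i|^2/8}\le1-|\Delta_t^i|^2/4.$$

Consequently,

$$\prod_{s\le t}\Big(\sum_i\mu_s^ie^{-(\ell_s^i-\ell_s(\theta_s^*))/2}\Big)\exp\Big(\tfrac14\sum_i\mu_s^i|\Delta_s^i|^2\Big)$$

is a nonnegative supermartingale. With probability at least $1-\epsilon$, it is at most $1/\epsilon$ at time $T$.

Conditioning instead on the whole series, (20) holds with probability at least $1-\epsilon$. On both events,

$$\tfrac14\sum_{t\le T}\sum_i\mu_t^i|\Delta_t^i|^2\le\tfrac12(B_T-B^*)+\Gamma+\log(1/\epsilon).$$

The selected module has grade at least $1/m$, which proves the theorem. •
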